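# Private Reinforcement Learning with Returning Users: The Exponent 3/5 Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Zhou proved a regret bound of order $(CK)^{3/5}\varepsilon^{-2/5}$ for jointly differentially private reinforcement learning (RL) with general function approximation. Here $K$ is the number of episodes, $C$ is the coverability, and each user appears exactly once. We ask what happens when users return and a user's whole history must be protected. We show that the same expression is then the minimax rate. Our algorithm attains it for every arrival pattern, with no limit on the number of episodes per user. A lower bound matches it up to an arbitrarily small power of $K$, already for a constant horizon and a Bellman-complete class of polynomial size. In particular, $\sqrt K$ regret is impossible. With up to $K^{1/5}$ equally active users, no private algorithm does essentially better in the worst case than letting every user learn alone.

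## 1 Introduction

Private RL is motivated by recommendation, healthcare and conversational assistants. In all three, one person may take part in many episodes, and her sensitive information is spread across them. The standard theory nevertheless assigns a new user to each episode [1, 2, 3]. In that model, He and Zhou [1] obtained the first guarantee under joint differential privacy (JDP) for general function approximation, with privacy cost $(CK)^{3/5}\varepsilon^{-2/5}$.

When each user has $m$ episodes, two remedies are immediate. Group privacy replaces $\varepsilon$ by $\varepsilon/m$, which turns the bound of [1] into $K^{3/5}m^{2/5}$. Alternatively, JDP lets a user's actions depend freely on her own data, so every user can learn in isolation, with total regret $K/\sqrt m$. At $m=K^{4/9}$, both remedies give $K^{7/9}$. This leads to our question:

> *What is the optimal regret of private RL under coverability when users may return arbitrarily often?*

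Our contributions are as follows.

1. **An upper bound for every schedule (Theorem 1).** One algorithm protects each user's entire history and has regret of order $(CK)^{3/5}\varepsilon^{-2/5}$. It needs no advance knowledge of who will arrive or how often.

2. **A matching lower bound (Theorem 2).** None of the exponents of $K$, $C$ and $\varepsilon$ can be improved. The bound covers all JDP algorithms, including those in which a trusted server holds the raw data and instructs each user secretly.

3. **A range in which pooling data does not help (Corollary 3).** Isolation is essentially minimax optimal for up to $(CK)^{1/5}\varepsilon^{-4/5}$ equally active users.

### 1.1 Related Work

The closest work is [1], whose setting and use of the exponential mechanism we retain. Chowdhury and Zhou [3] remark that a returning user can be grouped with her earlier occurrences. Huang et al. [4] study user-level privacy for synchronized clients in linear contextual bandits. Their central-model minimax lower bound is of order $\sqrt K$ for constant $\varepsilon$. We know of no earlier user-level result under coverability.

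Our algorithm uses the confidence sets of GOLF [5], their analysis under coverability [6], and subsample-and-aggregate [7]. Lemma 6 is a finite-sample relative of the decoupling inequalities used for Thompson sampling [8].

Our lower bound uses fingerprinting [9] in its score-function form [10], and is inspired by the hardness of private top-$k$ selection [11]. Aliakbarpour et al. [12] applied fingerprinting to JDP in multitask learning. The new difficulty is to make *exploration* require many private selections while keeping coverability bounded and the function class small and complete.

## 2 Preliminaries

### 2.1 RL with General Function Approximation

**MDPs and regret.** We consider an episodic Markov decision process (MDP) with horizon $H$ and a fixed initial state $s_1$. States and actions form finite sets of arbitrary size. Rewards are nonnegative and sum to at most one per episode. Let $J(\pi)$ be the value of a policy and $V^\star$ the optimal value. A learner playing $\pi_1,\dots,\pi_K$ has regret $\mathsf{Reg}=\sum_k(V^\star-J(\pi_k))$.

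**Function class.** The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued state-action functions, with $f_{H+1}=0$. The greedy policy $\pi_f$ breaks ties toward the smallest action, and $d_h^f$ is its state-action distribution at step $h$. The Bellman operator is
$$[\mathcal T_hf_{h+1}](s,a)=\mathbb E\big[r_h+\max_{a'}f_{h+1}(s_{h+1},a')\mid s_h=s,a_h=a\big].$$

**Assumption 1 (Completeness and coverability).** For all $h$ and $f\in\mathcal F$, we have $\mathcal T_hf_{h+1}\in\mathcal F_h$. Moreover, for a known $C$, the envelope $\nu_h=\max_{f\in\mathcal F}d_h^f$ satisfies $\sum_{s,a}\nu_h(s,a)\le C$ for all $h$.

The second condition is equivalent to $C_{\mathsf{cov}}\le C$ [6], so this is the setting of the general-MDP theorem in [1]. Completeness implies $Q^\star\in\mathcal F$.

Write $v(f)=\max_af_1(s_1,a)$ and $e_h^f=f_h-\mathcal T_hf_{h+1}\in[-1,1]$. Telescoping gives
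$$\mathsf{gap}(f):=|v(f)-J(\pi_f)|\le\sum_h\mathbb E_{d_h^f}|e_h^f|.\tag{1}$$
For a list $\Phi$ of functions, $J(\Phi)$, $\mathsf{gap}(\Phi)$ and $d_h^\Phi$ denote averages over its entries.

### 2.2 Differential Privacy with Returning Users

A *schedule* assigns each episode to a user. It is fixed in advance, and the learner sees the user's index when the episode starts. Extending [2], a *user* is an arbitrary rule that returns rewards and next states as a function of her own past interaction.

**Definition (User-level JDP).** An algorithm is user-level $(\varepsilon,\delta)$-JDP if the following holds for every schedule, every collection of users and every $i$. Let $O$ be the actions in all episodes that do not belong to user $i$. Let $O'$ be these actions when user $i$ is replaced by any other rule. Then $\mathbb P(O\in E)\le e^\varepsilon\,\mathbb P(O'\in E)+\delta$ for every event $E$.

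With one episode per user, this is the usual requirement on actions. The schedule itself is not protected. Privacy must hold for arbitrary users, while regret is measured when every episode is generated by the MDP.

## 3 Minimax Regret with Returning Users

Throughout, $K\ge2$ and $\varepsilon\in(0,1]$. The symbol $\lesssim$ hides absolute constants.

### 3.1 Upper Bound

The main obstacle is that one user may occupy many consecutive episodes. The learner then cannot update its policy often and also base each update on many people. We therefore make few updates, each of which releases a long list of policies.

**A local test.** Let $\ell=c_0\log K$ for a large absolute constant $c_0$, and let $\iota=\log|\mathcal F|+\ell$. For a set $D$ of episodes, define
$$\mathcal E_{D,h}(g,f_{h+1})=\sum_{\text{episodes in }D}\big(g(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\big)^2.$$
We say that $D$ *rejects* $f$ if, for some $h$,
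$$\mathcal E_{D,h}(f_h,f_{h+1})-\min_{g\in\mathcal F_h}\mathcal E_{D,h}(g,f_{h+1})>4\iota.$$

**Solo and shared episodes.** In a *solo* episode, the user plays $\pi_f$ for the $f$ of largest $v(f)$ that her own earlier solo episodes do not reject. Ties, and the case where every $f$ is rejected, are settled by a fixed rule. In a *shared* episode, she plays $\pi_f$ for a uniformly random entry $f$ of the current list.

**Stages.** The algorithm keeps secret counters $\mathsf{Rej}(f)$, initially zero. A *stage* with list $\Phi$ and quota $b$ proceeds as follows.

- Each user's first $b$ episodes in the stage are shared, and any further ones are solo. The stage ends after $2qb$ shared episodes, where $q$ is a parameter.
- The users are then packed into groups in index order. A group is closed once it holds at least $b$ of the stage's shared episodes. It then holds fewer than $2b$, so at least $q$ groups are formed. We keep the first $q$.
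- Each $\mathsf{Rej}(f)$ becomes the maximum of its old value and the number of groups whose shared episodes from this stage reject $f$.

**Private releases.** For a threshold $\theta$, set
$$Z=\sum_{f:\,v(f)\ge\theta}e^{-\eta\mathsf{Rej}(f)},\qquad p(f)=\mathbf 1\{v(f)\ge\theta\}\,e^{-\eta\mathsf{Rej}(f)}/Z.$$
The call $\mathsf{List}$ returns $M$ independent draws from $p$. The call $\mathsf{Mass}$ returns $\log Z+\mathcal N(0,1/M)$, with $\log0=-\infty$. Finally, let $\omega(b)=200H\sqrt{C\iota/b}$.

**Algorithm 1: Private RL with Returning Users**

```
Input: F, C, K and parameters Δ*, M, η, q, T
U ← 1;  Δ ← 1;  Φ_best ← any fixed list
while Δ > Δ*:                                  (one phase)
    θ ← U − Δ/2;  b ← 1;  z ← Mass
    repeat:
        if z < −1:  U ← θ;  break
        Φ ← List
        if ω(b) ≤ Δ/4:  Φ_best ← Φ;  break
        if T stages have been run in total:  go to Commit
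        run a stage with list Φ and quota b
        z' ← Mass
        if z' < z − 1 then b ← 1 else b ← 2b
        z ← z'
    Δ ← 3Δ/4
Commit: in each remaining episode, play a random entry of Φ_best
```

The algorithm stops as soon as the $K$ episodes are used up. Its guarantee is proved in Appendix A.1.

**Theorem 1.** *Let $\delta\in(0,1)$. With suitable parameters, Algorithm 1 is user-level $(\varepsilon,\delta)$-JDP. Under Assumption 1, for every schedule,*
$$\mathbb E[\mathsf{Reg}]\lesssim H\,\frac{(CK)^{3/5}}{\varepsilon^{2/5}}\,\log^{7/5}(|\mathcal F|K)\,\log^{1/5}(e/\delta)\,\log^3K.$$

**Comparison with prior work.** The polynomial dependence on $H$, $C$, $K$ and $\varepsilon$ equals that of the privacy term in [1], although the protected unit may now contain any number of episodes. We pay one more factor of $\log|\mathcal F|$ and further logarithms of $K$. As in [1], the final policy can also be published.

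### 3.2 Lower Bound

The next result is proved in Appendix A.2.

**Theorem 2.** *For each $\gamma\in(0,1/3]$ there are $H=O(1/\gamma)$ and $K_0$ with the following property. Let $K\ge K_0$ and $2\le C\le K$. Fix any schedule with $n$ users, each having between $1$ and $m\le K$ episodes, and let $\delta\le1/n$. There is a class $\mathcal F$ with $\log|\mathcal F|=O(H^2\log K)$ such that every user-level $(\varepsilon,\delta)$-JDP algorithm has*
$$\mathbb E[\mathsf{Reg}]\ge K^{-\gamma}\min\left\{K,\ K\sqrt{\frac Cm},\ \Big(\frac{C^2K^2}{\varepsilon^2n}\Big)^{1/3}\right\}$$
*on some MDP of horizon $H$ satisfying Assumption 1. This holds even if the algorithm knows the schedule.*

**Corollary 3.** *In the setting of Theorem 2, suppose $(CK)^{3/5}\varepsilon^{-2/5}\le K$, and put $n_\star=(CK)^{1/5}\varepsilon^{-4/5}$. If $n\le n_\star$ and $m=\lceil K/n\rceil$, every user-level $(\varepsilon,\delta)$-JDP algorithm has worst-case expected regret at least $K^{-\gamma}\sqrt{CKn/2}$. For $n=\lfloor n_\star\rfloor$, this is at least*
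$$\tfrac12K^{-\gamma}(CK)^{3/5}\varepsilon^{-2/5}.$$

*Proof.* Note that $\sqrt{CKn_\star}=(CK)^{3/5}\varepsilon^{-2/5}$. For $n\le n_\star$, the first and third terms of the minimum are at least $\sqrt{CKn}$. The second is at least $\sqrt{CKn/2}$, because $m\le2K/n$. ∎

**Remark.** Making every episode solo is $(0,0)$-JDP and has regret $\widetilde O(H\sqrt{CKn\iota})$ by Lemma 5 below. So isolation is essentially optimal for all $n\le n_\star$. Without privacy, pooling the data removes the factor $\sqrt n$.

### 3.3 Proof Sketch

We ignore $H$ and logarithms here.

**Upper bound.** For accuracy $\Delta$, a list of $M\approx C/\Delta$ draws explores almost as well as $p$ itself. Composition over these draws requires $q\approx\sqrt M/\varepsilon$ groups. After a stage, either $Z$ falls by a constant factor or the next list is accurate. The first outcome can occur only $O(\log|\mathcal F|)$ times per phase. Each group needs up to $C/\Delta^2$ episodes and incurs regret $C/\Delta$. The total is
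$$\frac{\sqrt{C/\Delta}}{\varepsilon}\cdot\frac C\Delta+K\Delta,$$
whose minimum is of order $(CK)^{3/5}\varepsilon^{-2/5}$. Few users ever exhaust a quota, so solo episodes cost no more than this.

**Lower bound.** With probability $\alpha$, an episode enters a maze. The maze has $N\approx C/\alpha$ candidate paths hidden among many decoys, and one candidate is rewarded. Each visit gives weak evidence about every path. If $\alpha m\ll N$, no user can identify the candidates alone.

The server may know all the candidates, but to find the reward it must have users try a constant fraction of them. Their actions then reveal about $N$ selections, which requires $n\gtrsim N/(\varepsilon\sqrt{\alpha m})$ users. Otherwise the regret is of order $\alpha K$.

## 4 Concluding Remarks

**Many light users.** For constant $C$ and $\varepsilon$ and $n=K^x$ equally active users, Theorem 2 rules out $\sqrt K$ regret for every $0<x<1/2$. We match its exponent only for $x\le1/5$, a range that contains the worst case. We do not determine the rate for larger $x$. In particular, Theorem 2 does not say that the bound of [1] is tight for one-time users.

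**Other limitations.** The powers of $H$ and $\log|\mathcal F|$ in Theorem 1 are not shown to be optimal, and Algorithm 1 enumerates $\mathcal F$. Our hard instance has stochastic transitions, so it does not settle the deterministic setting of [1].

**Conclusion.** In [1], the rate $(CK)^{3/5}\varepsilon^{-2/5}$ comes from balancing batch size against composition in one algorithm. Once users can return, it is the minimax rate of the problem, up to the factors stated above.

## A Proof of Section 3

### A.1 Proof of Theorem 1

Set
$$\Delta_*=\frac{HC^{3/5}\iota^{7/5}\log^{1/5}(e/\delta)}{(\varepsilon K)^{2/5}}.$$
If $\Delta_*\ge1$, the algorithm commits at once and the theorem is trivial. Otherwise $H,C,\iota\le K$ and $\Delta_*\ge1/K$. Choose
$$M=\Big\lceil\frac{1200HC\ell}{\Delta_*}\Big\rceil,\quad T=\lceil3\iota\ell^2\rceil,\quad\eta=\frac{\varepsilon}{7\sqrt{TM\log(e/\delta)}},\quad q=\lceil\iota/\eta\rceil.$$
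There are at most $\ell$ phases and $T$ stages. Hence $\mathsf{List}$ and $\mathsf{Mass}$ are each called at most $2T$ times.

**Privacy.** We use the following facts about zero-concentrated privacy (zCDP) [13].

- An $\varepsilon'$-DP mechanism is $\varepsilon'^2/2$-zCDP.
- Adding $\mathcal N(0,\sigma^2)$ to a statistic of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Fix the schedule and the data-independent coins that pick list entries. Call the outputs of $\mathsf{List}$ and $\mathsf{Mass}$ the *transcript*. Given the transcript so far, the stage boundaries, episode types and groups are determined. Each user's trajectories then depend only on her own rule.

A user belongs to at most one group per stage, and $\mathsf{Rej}$ takes a maximum over stages. Replacing her therefore changes each $\mathsf{Rej}(f)$ by at most $1$, and $\log Z$ by at most $\eta$. Whether $Z=0$ does not depend on the data.

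So each draw is $2\eta$-DP, and the transcript is $\rho$-zCDP with
$$\rho\le2T\big(2M\eta^2+M\eta^2/2\big)\le\frac{\varepsilon^2}{9\log(e/\delta)}.$$
It is thus $(\varepsilon,\delta)$-DP. The other users' actions are functions of the transcript and their own rules, so JDP follows. This last step is the billboard argument of [14].

**Three lemmas.** The regret analysis uses the following statements, which are proved after the theorem.

**Lemma 4.** *Consider a sequence of episodes whose policies, possibly mixtures, are chosen from the past. Let $d_h^{(t)}$ be the occupancy of the $t$-th policy. With probability at least $1-2He^{-\ell}$, the following holds for every $j$. The first $j$ episodes do not reject $Q^\star$, and every $f$ that they do not reject satisfies*
$$\sum_{t\le j}\mathbb E_{d_h^{(t)}}(e_h^f)^2\le34\iota\quad\text{for all }h.$$

**Lemma 5.** *Let $C\le K$. If the event of Lemma 4 holds for a user's solo episodes, the first $j$ of them have regret $O(H\sqrt{C\iota\ell j})$.*

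**Lemma 6.** *Let $\Phi$ consist of $M$ independent draws from a distribution $p$ on $\mathcal F$. For $\tau>0$, let $S_\tau=\{f:\mathbb E_{d_h^\Phi}(e_h^f)^2\le\tau\text{ for all }h\}$. With probability at least $1-(HM+1)e^{-\ell}$,*
$$\mathbb E_{f\sim p}\big[\mathbf 1\{f\in S_\tau\}\,\mathsf{gap}(f)\big]\le H\sqrt{2C\tau}+\frac{9HC\ell}M\quad\text{for all }\tau,\tag{2}$$
$$\mathsf{gap}(\Phi)\le2\,\mathbb E_{f\sim p}\,\mathsf{gap}(f)+\ell/M.\tag{3}$$

The episodes forming each group are determined by the schedule when the stage begins. So Lemma 4 applies to each group, with occupancy $d_h^\Phi$. It also applies to each user's solo sequence.

We work on the event that all these applications succeed, Lemma 6 holds for every list, and every Gaussian noise has magnitude at most $1/4$. Each noise violates this with probability at most $2e^{-M/32}$. Since $H$, $M$ and $T$ are polynomial in $K$, a large $c_0$ makes the total failure probability at most $1/K$ and ensures $e^{-\ell}\le1/M$. Failure contributes at most $1$ to the expected regret.

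**Number of stages.** Within a phase, $Z$ is nonincreasing and at most $|\mathcal F|$. Each reset of $b$ lowers $\log Z$ by at least $1/2$, and a stage starts only if $\log Z\ge-5/4$. A phase therefore has at most $3\iota$ *runs*, where a run is a maximal sequence of stages with quotas $1,2,4,\dots$. Quotas are at most $K$, so a run has at most $\ell$ stages. Hence the cap $T$ never forces a commitment.

**Accuracy of the lists.** We claim that a list $\Phi'$ drawn when the quota is $b$ satisfies
$$\mathsf{gap}(\Phi')\le\omega(b).\tag{4}$$
This is trivial for $b=1$. For $b\ge2$, the draw follows a stage of the same phase with quota $b/2$ and some list $\Phi$. Let $p,Z$ and $p',Z'$ be the distribution and mass before and after that stage. The tests on $\mathsf{Mass}$ give $Z'\ge e^{-3/2}Z$ and $Z'\ge e^{-5/4}$. Weights only decrease, so $p'\le e^{3/2}p$.

Put $u=\omega(b)/200$. Since $\omega(b/2)>\Delta_*/4$, we have $u>\Delta_*/1200\ge HC\ell/M$. Let $S=S_{68\iota/b}$ for the list $\Phi$. By Lemma 4, all $q$ groups reject every $f\notin S$. Therefore
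$$p'(S^c)\le e^{5/4}|\mathcal F|e^{-\eta q}\le4e^{-\ell}\le4u.$$
By (2),
$$\mathbb E_{p'}\mathsf{gap}\le e^{3/2}(\sqrt{136}+9)u+4u\le99u.$$
Now (3) gives $\mathsf{gap}(\Phi')\le199u$, proving (4).

**The phase invariant.** At the start of each phase, and on commitment,
$$V^\star\le U\qquad\text{and}\qquad J(\Phi_{\rm best})\ge U-\Delta.$$
This holds initially. If a phase ends with $z<-1$, then $Z<1$. Since $\mathsf{Rej}(Q^\star)=0$, it follows that $V^\star=v(Q^\star)<\theta$, while $J(\Phi_{\rm best})\ge\theta-\Delta/2$. Otherwise, by (4), the new list has value at least $\theta-\Delta/4=U-3\Delta/4$. Both cases preserve the invariant.

**Summing the regret.** The episodes after commitment cost at most $K\Delta_*$.

A stage runs only if $\omega(b)>\Delta/4$. Each shared episode, viewed as playing the mixture over $\Phi$, then costs at most $\Delta/2+\omega(b)\le3\omega(b)$. The stage's shared episodes cost at most
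$$6qb\,\omega(b)=6q\,\omega(1)^2/\omega(b).$$
This sums geometrically over a run to $O(qH^2C\iota/\Delta)$. Summing over runs, and geometrically over phases, bounds the shared regret by $O(W)$, where
$$W=\frac{qH^2C\iota^2}{\Delta_*}\lesssim\ell^{3/2}\,\frac{H^{5/2}C^{3/2}\iota^{7/2}\sqrt{\log(e/\delta)}}{\varepsilon\Delta_*^{3/2}}=\ell^{3/2}K\Delta_*.$$

At most $2q$ users exhaust their quota in a stage, so at most $2qT$ users ever play solo. By Lemma 5 and Cauchy–Schwarz, the solo regret is at most a constant times
$$H\sqrt{C\iota\ell\cdot qT\cdot K}\lesssim\ell^{3/2}\sqrt{W\cdot K\Delta_*}\lesssim\ell^3K\Delta_*.$$
The total is $O(\ell^3K\Delta_*)$, as claimed. ∎

The next two proofs are the standard arguments of [5, 6].

**Proof of Lemma 4.** Fix $h$, $g\in\mathcal F_h$ and $f_{h+1}\in\mathcal F_{h+1}$, and let $g^\star=\mathcal T_hf_{h+1}$. In episode $t$, let $X_t=(g-g^\star)(s_h,a_h)$, and let $\zeta_t$ be the regression target minus $g^\star(s_h,a_h)$.

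Given the past and $(s_h,a_h)$, the variable $\zeta_t$ is centered and lies in an interval of length $2$. Also $X_t^2\in[0,1]$. Writing $\mathbb E_t$ for expectation given the past episodes, both
$$\exp\sum_t\big(X_t\zeta_t/2-X_t^2/8\big)\qquad\text{and}\qquad\exp\sum_t\big(\mathbb E_tX_t^2/2-X_t^2\big)$$
are therefore supermartingales. Apply Ville's inequality and a union bound over at most $H|\mathcal F|$ choices. With probability at least $1-2He^{-\ell}$, every prefix $D$ satisfies
$$\mathcal E_{D,h}(g,f_{h+1})-\mathcal E_{D,h}(g^\star,f_{h+1})=\sum_t(X_t^2-2X_t\zeta_t)\ge\tfrac12\sum_tX_t^2-4\iota$$
and $\sum_t\mathbb E_tX_t^2\le2\sum_tX_t^2+2\iota$.

The first inequality shows that $Q^\star$ is not rejected. If $f$ is not rejected, take $g=f_h$ and use $g^\star\in\mathcal F_h$ to get $\sum_tX_t^2\le16\iota$. The second inequality completes the proof. ∎

**Proof of Lemma 5.** Since $Q^\star$ is never rejected, the chosen functions satisfy $v(f)\ge V^\star$. By (1), it suffices to bound $\sum_{t\le j}\sum_xd_t(x)|e_t(x)|$ at a fixed step. Here $x$ ranges over state-action pairs with $\nu(x)>0$, and $d_t,e_t$ belong to the $t$-th chosen function.

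Put $\tilde d_t=\nu/C+\sum_{s<t}d_s$. Lemma 4 gives $\sum_x\tilde d_t(x)e_t(x)^2\le35\iota$.

For each $x$, the terms $d_t(x)$ that exceed $\tilde d_t(x)$ sum to at most $2\nu(x)$, because the last one exceeds the sum of its predecessors. These terms contribute at most $\min\{2C,j\}\le\sqrt{2Cj}$.

The remaining terms satisfy $d_t^2/\tilde d_t\le2\nu\log(\tilde d_{t+1}/\tilde d_t)$. Summed over $t$ and $x$, this is at most $2C\log(1+CK)$. By Cauchy–Schwarz, they contribute at most $\sqrt{70C\iota j\log(1+CK)}$. ∎

**Proof of Lemma 6.** Fix $h$ and omit it from the notation. Let $d^p=\mathbb E_{f\sim p}d^f$ and $B=\{x:d^\Phi(x)<d^p(x)/2\}$. Points with $d^p(x)=0$ may be ignored.

Points with $d^p(x)<8\ell\nu(x)/M$ have total $d^p$-mass at most $8C\ell/M$. Any other point belongs to $B$ with probability at most $e^{-\ell}$, by the Chernoff bound for the variables $d^f(x)/\nu(x)\in[0,1]$. By Markov's inequality, $d^p(B)\le9C\ell/M$ except with probability $Me^{-\ell}$.

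For $f\in S_\tau$, Cauchy–Schwarz gives
$$\mathbb E_{d^f}|e^f|\le d^f(B)+\Big(\tau\sum_{x\notin B}\frac{d^f(x)^2}{d^\Phi(x)}\Big)^{1/2}.$$
Under $f\sim p$, the inner sum has mean at most $\sum_{x\notin B}\nu(x)d^p(x)/d^\Phi(x)\le2C$. Jensen's inequality and (1) yield (2).

For (3), apply Markov's inequality to $\exp(M\,\mathsf{gap}(\Phi))$, using $\mathbb Ee^Y\le e^{2\mathbb EY}$ for $Y\in[0,1]$. ∎

### A.2 Proof of Theorem 2

**Parameters.** Let
$$L=\lceil3/\gamma\rceil,\quad H=L+3,\quad A=\lceil(64K)^{1/L}\rceil,\quad G=128(\log K+2),\quad\Gamma=AG^L.$$
Then $A\ge2$, $G\ge256$ and $\Gamma\ge512$. Choose $K_0$ so that $2\Gamma^2\le K^\gamma$ for all $K\ge K_0$. Set
$$\beta=\min\Big\{1,\sqrt{\tfrac Cm},\big(\tfrac{C^2}{\varepsilon^2nK}\big)^{1/3}\Big\},\qquad\alpha=\frac\beta{\Gamma^2},\qquad N=\Big\lceil\frac{\Gamma C}\beta\Big\rceil.$$
Define $\lambda_0=0$, $\lambda_j=G^{j-1}/N$ for $1\le j\le L$, and $\Lambda=A\lambda_L$. Since $G\Lambda=\Gamma/N\le\beta/C$ and $\beta\ge K^{-2/3}$,
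$$G\Lambda\le1,\qquad\alpha mG\Lambda\le\Gamma^{-2},\qquad\varepsilon^2\alpha\Lambda nK/N\le\Gamma^{-2},\qquad\alpha K\ge1.\tag{5}$$
It suffices to prove that the expected regret is at least $\alpha K/2$.

**The MDPs.** Consider $N$ complete $A$-ary trees of depth $L$. A node of depth $j$ is a word $u=(y,a_1,\dots,a_j)\in[N]\times[A]^j$, and $u^-$ denotes its parent.

Each tree $y$ has a distinguished leaf $\kappa_y$, called its *key*, and a parameter $t_y\in[0,1]$. The key and its ancestors are *key nodes*. A node $u$ of depth $j$ in tree $y$ has rate
$$\lambda(u)=\begin{cases}t_y^2\lambda_j&\text{if }u\text{ is a key node},\\ \lambda_j&\text{otherwise}.\end{cases}$$
Rates do not decrease from parent to child.

The state space is layered, and the action set is $[N]$. An episode proceeds as follows.

1. At step 1, whatever the action, the process moves to a *gate* with probability $\alpha$. Otherwise it moves to an absorbing sink with no reward.
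2. At the gate, action $y$ leads to the state $X_0=\{y\}$.
3. For $j=1,\dots,L$, the current state is a set $X_{j-1}$ of nodes of depth $j-1$. The learner plays $a\in[A]$, and larger actions are treated as $1$. For each node $u$ of depth $j$, draw independent variables
$$\xi_u\sim\mathrm{Poi}\big(\lambda(u)-\lambda(u^-)\big),\qquad\xi'_u\sim\mathrm{Poi}\big(\lambda(u)\big).$$
If $u$ ends in $a$, then $u\in X_j$ exactly when $u^-\in X_{j-1}$ or $\xi_u\ge1$. Otherwise $u\in X_j$ exactly when $\xi'_u\ge1$.
4. At step $H$, the reward is $\mathbf 1\{\kappa_{y^\star}\in X_L\}$.

The hard family consists of all choices of keys, of $y^\star$, and of parameters $t_y$ that are multiples of $1/(KN)$, subject to $t_{y^\star}=0$.

**Lemma 7.** *There is one class $\mathcal F$ with $\log|\mathcal F|=O(H^2\log K)$ for which every MDP in the family satisfies Assumption 1.*

An episode *tries* a leaf if its actions at steps $2,\dots,L+2$ spell that leaf, whether or not it reached the gate. Let $I_y$ indicate that some episode tries $\kappa_y$.

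We analyze a *null experiment*. In it, all rewards are zero, the keys are independent and uniform, and the $t_y$ are independent and uniform on $[0,1]$. Define $g_y(t)=\mathbb E[I_y\mid t_y=t]$.

**Lemma 8.** *Every user-level $(\varepsilon,\delta)$-JDP algorithm satisfies $\frac1N\sum_yg_y(0)\le5/64$.*

Now draw a member of the hard family. Take the keys and parameters as in the null experiment, choose $y^\star$ uniformly, set $t_{y^\star}=0$, and round the other parameters down to the grid.

Rounding changes the Poisson means by a total of at most $4\Lambda/(KN)$ per tree and episode. The total variation distance between Poisson laws is at most the difference of their means. So rounding changes any probability by at most $4\Lambda\le1/64$.

Since $t_{y^\star}=0$, all Poisson variables at the key nodes of tree $y^\star$ vanish. Thus an episode is rewarded exactly when it reaches the gate and tries $\kappa_{y^\star}$. In particular $V^\star=\alpha$, and the run agrees with the zero-reward run until this key is first tried. Lemma 8 gives
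$$\mathbb P(I_{y^\star}=1)\le\tfrac5{64}+\tfrac1{64}\le\tfrac18.$$

Let $B\sim\mathrm{Bin}(K,\alpha)$ count the episodes that reach the gate. By (5), $\mathbb EB^2\le2\alpha^2K^2$. By Cauchy–Schwarz, the expected total reward is at most $\mathbb E[BI_{y^\star}]\le\alpha K/2$. Some member of the family therefore has expected regret at least $\alpha K/2\ge K^{-\gamma}\beta K$. ∎

**Proof of Lemma 7.**

*Completeness and size.* Let $\mathcal F_H$ contain the function $(X,a)\mapsto\mathbf 1\{w\in X\}$ for every leaf $w$, with value zero at the sink. Recursively, let $\mathcal F_h$ contain the Bellman backups of all members of $\mathcal F_{h+1}$ under all MDPs in the family. Completeness holds by construction.

We claim that each function on sets of depth $j$ depends on $X$ only through one bit $\mathbf 1\{u\in X\}$. This holds for $j=L$. It is preserved by a backup, because $\mathbb P(u\in X_j\mid X_{j-1},a)$ depends on $X_{j-1}$ only through $\mathbf 1\{u^-\in X_{j-1}\}$.

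That probability depends on the MDP only through $(\lambda(u),\lambda(u^-))$, which takes at most $(KN+1)^2$ values. The backups at steps 1 and 2 do not depend on the MDP. Hence $|\mathcal F_h|\le NA^L(KN+1)^{2L}$. Since $N$ is polynomial in $K$, the size bound follows.

*Coverability.* Let $\mu_j$ be the law of a random set that contains each depth-$j$ node $u$ independently with probability $1-e^{-\lambda(u)}$. Let $P_w$ be the law of $X_j$ when the fixed word $w$ is played from the gate.

By induction on $j$, $P_w$ is the law of $X\cup\{w\}$ with $X\sim\mu_j$. Indeed, the nodes ending in the chosen action have distinct parents, so independence is preserved. Each such node $u\ne w$ is absent with probability $e^{-\lambda(u^-)}e^{-(\lambda(u)-\lambda(u^-))}=e^{-\lambda(u)}$.

If $w$ is not a key node, then $P_w\le\mu_j/(1-e^{-\lambda_j})\le2N\mu_j$. There are $N$ key nodes at each depth. Consequently,
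$$\sum_X\max_wP_w(X)\le3N.$$

A greedy policy $\pi_f$ chooses a fixed tree. At each later step, its action depends on one bit and lies in $[A]$. It can therefore spell at most $2^j$ words of depth $j$, and it reaches $X$ with probability at most $\alpha2^j\max_wP_w(X)$.

The initial state and the sink contribute at most $1$ at their steps, since all actions tie there. The gate contributes at most $\alpha N$. Thus, at every step,
$$\sum_{s,a}\nu_h(s,a)\le1+3\alpha NA2^L\le1+6C(2/G)^L\le C.\qquad∎$$

**Proof of Lemma 8.** Give each user $i$ a random *tape*. For each of her $m_i$ episodes, it records whether the gate is reached and, if so, all the variables $\xi_u,\xi'_u$. The tape determines a valid user rule. Given the keys and the parameters, the tapes are independent.

When $t_y=1$, the tapes are independent of $\kappa_y$. At most $K$ leaves are tried, so
$$g_y(1)\le K/A^L\le1/64.$$

Let $S_{i,y}$ be minus the derivative in $t_y$ of the log-likelihood of tape $i$. The function $g_y$ is continuous on $[0,1]$. On $(0,1)$, differentiating the Poisson probabilities gives $-g_y'(t)=\sum_i\mathbb E[I_yS_{i,y}\mid t_y=t]$, which is bounded by (7) below. Integrating over $t$,
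$$g_y(0)-g_y(1)=\sum_i\mathbb E\big[(I_y-I_y^{-i})S_{i,y}\big]+\sum_i\mathbb E\big[I_y^{-i}S_{i,y}\big],\tag{6}$$
where $I_y^{-i}$ indicates that a user other than $i$ tries $\kappa_y$. We bound the first sum by the weakness of each user's own evidence, and the second by privacy.

*The scores.* A Poisson variable $\xi$ with mean $\mu=\mu(t_y)$ contributes $(\mu'/\mu)(\mu-\xi)$ to $S_{i,y}$. This contribution is centered and has variance $\mu'^2/\mu$. In an episode that reaches the gate, only two kinds of variables depend on $t_y$.

- Both variables at each key node of tree $y$ have means of the form $ct_y^2$. The coefficients $c$ sum to at most $3\lambda_L$. Each contribution is at most $2c$ and has variance $4c$. Together they are at most $3\Lambda$ and have variance at most $6\Lambda$.
- For a non-key child $u$ of a key node, at depth $j\ge2$, the variable $\xi_u$ has mean $\lambda_j-t_y^2\lambda_{j-1}$. Here $-4/G\le\mu'/\mu\le0$, and these means sum to at most $2\Lambda$. Together they contribute at most $4\Xi/G$, where their sum $\Xi$ is Poisson with mean at most $2\Lambda$. Their total variance is at most $32\Lambda/G^2$.

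Given the keys and parameters, the scores $S_{i,1},\dots,S_{i,N}$ are therefore centered and uncorrelated, and
$$\mathbb ES_{i,y}^2\le\sigma_i^2:=8\alpha\Lambda m_i.\tag{7}$$

*A user's own actions.* Fix $y$. Let $Y_i\ge0$ be the sum of $3G\Lambda/4+\Xi$ over the gate episodes of user $i$, so that $S_{i,y}\le4Y_i/G$. For one such episode,
$$\mathbb Ee^{3G\Lambda/4+\Xi}\le e^{3G\Lambda/4+2(e-1)\Lambda}\le e^{G\Lambda}\le1+2G\Lambda.$$
By (5), $\mathbb Ee^{Y_i}\le e^{2\alpha mG\Lambda}\le e^2$. Hence $\mathbb E\max_iY_i\le\log n+2$.

The difference $I_y-I_y^{-i}$ equals $1$ for at most one $i$ and is zero otherwise. So the first sum in (6) is at most
$$4(\log n+2)/G\le1/32.$$

*The other users' actions.* If two laws $P,P'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions, then every bounded function $\varphi$ satisfies
$$\mathbb E_P\varphi\le\mathbb E_{P'}\varphi+(e^\varepsilon-1)\mathbb E_{P'}|\varphi|+2\delta\|\varphi\|_\infty.$$
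This follows by integrating the inequality over the level sets of the positive and negative parts of $\varphi$.

Fix $i$, the keys, the parameters and all tapes. Then $\varphi=\sum_yI_y^{-i}S_{i,y}$ is a function of the other users' actions, with $\|\varphi\|_\infty\le\sum_y|S_{i,y}|$. Let $P$ be the true law of those actions. Let $P'$ be their law when user $i$ is replaced by a rule that always moves to the sink.

The law $P'$ does not depend on tape $i$. After averaging over that tape, $\varphi$ has mean zero and second moment at most $N\sigma_i^2$ under $P'$. Since $e^\varepsilon-1\le2\varepsilon$,
$$\sum_y\mathbb E\big[I_y^{-i}S_{i,y}\big]\le2\varepsilon\sqrt N\sigma_i+2\delta N\sigma_i.$$
Now use $\sum_i\sqrt{m_i}\le\sqrt{nK}$, $\delta n\le1$ and (5). The second sum in (6), averaged over $y$, is at most
$$2\varepsilon\sqrt{8\alpha\Lambda nK/N}+2\sqrt{8\alpha\Lambda m}\le\frac{12}\Gamma\le\frac1{32}.$$

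Altogether, $\frac1N\sum_yg_y(0)\le\frac1{64}+\frac1{32}+\frac1{32}=\frac5{64}$. ∎
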